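\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Local minimizers of the graph Fourier basis problem\\ can be nearly as bad as the worst basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

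\begin{abstract}
We study the local minimizers of the graph Fourier basis problem, which minimizes the total variation of an orthonormal basis on a weighted undirected graph with $N$ vertices. Every feasible point is within a factor $\sqrt N$ of the optimum. We prove that, in the worst case, local minimality improves this bound by at most a constant factor. If $N$ is a power of two and the graph has a Hamiltonian path, then the Walsh basis laid along that path is a sharp local minimizer for \emph{every} choice of positive weights. Its value is at least $\sqrt N/2-1$ times the minimum and within a factor $\sqrt2$ of the maximum. Moreover, \emph{every} connected graph, of any order, has an open set of (very uneven) weights for which some local minimizer has at least $\sqrt N/30$ times the optimal value. Finally, on each graph of the first kind there is an open set of weights for which the smoothing Riemannian gradient descent algorithm of Zhu, Huang, Yang and Li, started at the Laplacian eigenvectors, converges linearly to the Walsh basis.
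\end{abstract}

\section{Introduction}
This paper is about the local minimizers of the following nonsmooth problem with orthogonality constraints:
\begin{equation}\label{P}
\begin{cases}
\min\limits_{Z\in\R^{N\times N}}\ F(Z):=\sum\limits_{e\in\cE}w_e\|Z^\top b_e\|_1\\
{\rm s.t.}\ \ Z^\top Z=I_N,\quad z_0=\one/\sqrt N.
\end{cases}
\end{equation}
Here $\cG$ is a connected undirected graph with vertices $0,\dots,N-1$ and edge set $\cE$, where $N\ge2$. The weights $w_e$ are positive, $b_e=e_u-e_v$ for the edge $e=\{u,v\}$, and $z_0,\dots,z_{N-1}$ are the columns of $Z$. Thus $F$ is the sum of the total variations of the columns. We write $\cM_N$ for the feasible set, $F^*$ for the optimal value, and $\omega=\sum_ew_e$ for the total weight.

\subsection{The graph Fourier basis and its locality gap}
Sardellitti, Barbarossa and Di Lorenzo \cite{SBD} defined the graph Fourier basis as the orthonormal basis, containing the constant vector, that minimizes the directed variation $\sum_j\sum_{u,v}w_{uv}[Z_{vj}-Z_{uj}]_+$. For undirected graphs this is problem \eqref{P}. Since $[t]_+=(|t|+t)/2$, it is also problem \eqref{P}, with $w_e=(w_{uv}+w_{vu})/2$, for directed graphs in which each vertex has equal incoming and outgoing weight.

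Zhu, Huang, Yang and Li \cite{ZHYL} made this problem the main application of three smoothing algorithms over the Stiefel manifold, named SGPC, SGRC and SRGD. They proved subsequential convergence to stationary points. They then compared six methods on undirected graphs, started all of them at the Laplacian eigenvectors, and obtained similar function values. This leaves open whether the points that such methods find are good solutions of \eqref{P}. The relevant quantity is the \emph{locality gap}
\[
\Gamma(\cG,w):=\sup\{F(Z)/F^*:\ Z\text{ is a local minimizer of \eqref{P}}\}.
\]
It is at most $\sqrt N$, because that bound holds for every feasible point (Proposition~\ref{range}).

\subsection{Existing results}
Three groups of results are relevant.

\textbf{Algorithms.}
Problem \eqref{P} can be treated by splitting methods \cite{SBD}, proximal methods \cite{CMSZ}, subgradient methods \cite{Li} and smoothing methods \cite{ZHYL}. Convergence of the whole sequence under the Kurdyka--\L{}ojasiewicz property has recently been established for several variable smoothing schemes \cite{Tao,XLP}. The guarantees in these works concern stationarity, or convergence from a good initial point. They do not bound the value of the limit relative to $F^*$ from a general initial point.

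\textbf{Structure of graph Fourier bases.}
The bases computed in \cite{SBD} were observed to be constant on clusters of the graph. Yang, Qi, Huang and Huang \cite{YQHH} proved a piecewise constant structure for the variant in which the columns are optimized one after another. We know of no earlier result on the values of the local minimizers of the joint problem \eqref{P}.

\textbf{Landscapes under orthogonality constraints.}
Some related objectives have only global local optima. Examples are the population $\ell_1$ objective of orthogonal dictionary learning on the sphere \cite{BJS}, and the maximization of the entrywise $\ell_4$ norm on the orthogonal group; see \cite{Jin} and its references. Banica, Collins and Schlenker \cite{BCS} studied the local \emph{maximizers} of the entrywise $\ell_1$ norm on that group, which include the Hadamard matrices. Certifying an $\ell_1$ local minimizer by multipliers on its zero entries is a standard idea, used for instance by Gribonval and Schnass \cite{GS}. We use it as well.

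\subsection{Our contributions}
We show that the trivial bound $\sqrt N$ has the right order, and that bad local minimizers attract a smoothing algorithm.

First, let $N\ge4$ be a power of two and let $\cG$ have a Hamiltonian path. This covers the paths, cycles, grids, tori, hypercubes and complete graphs of these orders. We prove that the Walsh basis \cite{Walsh}, laid along the path, is a sharp local minimizer for all positive weights, and that $\Gamma\ge\sqrt N/2-1$ (Theorem~\ref{main}). This basis depends neither on the weights nor on the other edges. If $N\ge8$ and there is a Hamiltonian cycle, then there are at least $2^{N/8}$ inequivalent local minimizers of the same value. The Walsh basis remains a local minimizer when the absolute value is replaced by $|t|^q$ with $0<q<2$ (Proposition~\ref{penalty}). A statement in which one basis serves all weights needs some restriction on $N$ (Proposition~\ref{arith}).

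Second, we drop both restrictions on the graph and choose the weights. For every connected graph,
\[
\sqrt N/30\ \le\ \sup_w\Gamma(\cG,w)\ \le\ \sqrt N,
\]
and the lower bound holds on an open set of weights (Theorem~\ref{every}). These weights are concentrated on a subgraph.

Third, on the graphs of the first result, the Walsh basis attracts SRGD from an open set of initial points, at a linear rate, for all weights and all parameters of the algorithm (Theorem~\ref{attract}). For an open set of weights it also attracts the Laplacian initial point used in \cite{ZHYL} (Theorem~\ref{laplace}). These weights are very uneven in general, but on the hypercube they can be taken between $1$ and $2$. We do not estimate the size of these open sets. We prove nothing about SGPC and SGRC, whose trial steps can be long.

The main step is a rigidity theorem for the Walsh basis on a path (Proposition~\ref{walsh}). There the number of equalities between neighboring entries is exactly the dimension of the orthogonal group, so all of them must be shown to be independent.

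\subsection{Notations}
We write $\cO_n$ for the $n\times n$ orthogonal matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_2$ for the Euclidean or spectral norm. Two bases are \emph{equivalent} if they differ only in the order and signs of their columns. For a finite family $\cB$ of nonzero vectors, $\|\cB\|^2:=\|\sum_{b\in\cB}bb^\top\|_2$. The Laplacian of $\cG$ is $L=\sum_ew_eb_eb_e^\top$.

\subsection{Organization}
Section~\ref{sec:pre} collects preliminaries. Section~\ref{sec:min} constructs the local minimizers, and Section~\ref{sec:alg} analyzes SRGD. Section~\ref{sec:num} revisits two numerical examples of \cite{ZHYL}, and Section~\ref{sec:con} concludes.

\section{Preliminaries on the orthogonal group}\label{sec:pre}
The projection onto the tangent space of $\cO_n$ at $Z$ is $\Proj_Z(Y)=\frac12Z(Z^\top Y-Y^\top Z)$. A feasible point $H$ is a \emph{sharp} local minimizer if $F(Z)\ge F(H)+a\|Z-H\|_F$ for some $a>0$ and all feasible $Z$ near $H$. We first bound the range of $F$.

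\begin{proposition}\label{range}
Every $Z\in\cM_N$ satisfies $\sqrt2\,\omega\le F(Z)\le\sqrt{2N}\,\omega$. Moreover, $F^*\le2(1+\sqrt{2/N})\,\omega$.
\end{proposition}
\begin{proof}
The first claim follows from $\|Z^\top b_e\|_2=\sqrt2$. For the second, choose a vertex $o$ of weighted degree at most $2\omega/N$. Let $Z$ be the reflection that exchanges $e_o$ and $\one/\sqrt N$. It is feasible after a permutation of its columns. It fixes $b_e$ for each edge $e$ not containing $o$, so $F(Z)\le2\omega+\sqrt{2N}\cdot2\omega/N$.
\end{proof}

A nonzero vector is \emph{flat} if its nonzero entries all have the same modulus. A \emph{Hadamard basis} is a matrix $H\in\cO_n$ with entries $\pm n^{-1/2}$. Two distinct rows of $H$ differ in exactly $n/2$ places. Hence $H^\top(e_u-e_v)$ is flat with modulus $2/\sqrt n$, and its $\ell_1$ norm is $\sqrt n$.

\begin{lemma}\label{flat}
Let $y$ be flat with modulus $c$, and let $\|y'\|_2=\|y\|_2$. Then
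\[
\|y'\|_1\ge\|y\|_1+\sum_{j:\,y_j=0}|y_j'|-\frac1{2c}\|y'-y\|_2^2.
\]
\end{lemma}
\begin{proof}
The entries of $y'$ on the support of $y$ have $\ell_1$ norm at least $y^\top y'/c$. Now use $y^\top y'=\|y\|_2^2-\frac12\|y'-y\|_2^2$ and $\|y\|_2^2=c\|y\|_1$.
\end{proof}

To make the middle term dominate the last one, we need the following property.

\begin{definition}
Let $\cB$ be a finite family in $\R^n$, and let $H\in\cO_n$ have columns $h_j$. A pair $(b,j)$ with $b\in\cB$ is a \emph{tie} if $b^\top h_j=0$. Define a seminorm on $\R^{n\times n}$ by
\[
r(Z)^2:=\sum_{\text{ties }(b,j)}(b^\top z_j)^2.
\]
We call $H$ \emph{$K$-rigid for $\cB$} if $\|A\|_F^2\le K\,r(AH)^2$ for every skew-symmetric $A$.
\end{definition}

Rigidity is unaffected by changing the signs of vectors in $\cB$ or by passing to an equivalent basis. It is also unaffected by applying one signed permutation to the coordinates of $\cB$ and to the rows of $H$.

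\begin{lemma}\label{nonlinear}
Let $H$ be $K$-rigid for $\cB$ with $K>0$. If $Z\in\cO_n$ and $\rho:=\|Z-H\|_F\le2$, then
\begin{equation}\label{rgen}
r(Z)\ge K^{-1/2}\rho\sqrt{1-\rho^2/4}-\tfrac12\|\cB\|\rho^2.
\end{equation}
In particular, if $n\ge2$, $K\le n^3/5$ and $\|\cB\|\le2$, then
\begin{equation}\label{rpath}
r(Z)\ge n^{-3/2}\rho\qquad\text{whenever }\rho\le n^{-3/2}.
\end{equation}
\end{lemma}
\begin{proof}
Write $E=ZH^\top-I=A+S$ with $A$ skew-symmetric and $S$ symmetric. Orthogonality gives $S=-\frac12E^\top E$. Hence $\|S\|_F\le\rho^2/2$ and $\|A\|_F^2\ge\rho^2-\rho^4/4$. Since $r(H)=0$, we have $r(Z)\ge r(AH)-r(SH)$, and \eqref{rgen} follows from $r(SH)\le\|\cB\|\,\|S\|_F$. In the special case, $\rho^2\le1/8$. So the first term of \eqref{rgen} is at least $2n^{-3/2}\rho$, and the second is at most $n^{-3/2}\rho$.
\end{proof}

\section{Local minimizers of problem \eqref{P}}\label{sec:min}
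We prove the rigidity of the Walsh basis in the first subsection and deduce its local minimality in the second. The third subsection treats arbitrary graphs.

\subsection{Rigidity on paths and cycles}
For $n=2^d$ the Walsh basis $H_n$ is given by
\[
(H_n)_{tj}=n^{-1/2}(-1)^{\sum_it_ij_i},\qquad0\le t,j<n,
\]
where $t_i$ and $j_i$ are the binary digits of $t$ and $j$. It is a Hadamard basis and belongs to $\cM_n$.

Our induction needs signs on the edges. A \emph{signed path} in $\R^n$ is a family $\{e_i-\varepsilon_ie_{i+1}:0\le i\le n-2\}$ with $\varepsilon_i=\pm1$. A \emph{signed cycle} has the additional vector $e_{n-1}-\varepsilon_{n-1}e_0$. The family is \emph{unsigned} if all $\varepsilon_i=1$. In every case $\|\cB\|\le2$.

Let $\cB$ be a signed path or cycle in $\R^{2m}$, with $m\ge3$ for a cycle. Let $P,Q\in\R^{2m\times m}$ have columns
\[
p_i=(e_{2i}+\varepsilon_{2i}e_{2i+1})/\sqrt2,\qquad q_i=(e_{2i}-\varepsilon_{2i}e_{2i+1})/\sqrt2.
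\]
Then $[P,Q]\in\cO_{2m}$, and the vectors $\sqrt2q_i$ belong to $\cB$. Let $\cB'$ consist of the other vectors of $\cB$. For $b\in\cB'$ put $b^+=\sqrt2P^\top b$ and $b^-=\sqrt2Q^\top b$. Up to the signs of their members, the families $\cB^\pm=\{b^\pm:b\in\cB'\}$ are signed paths, or signed cycles, in $\R^m$.

\begin{lemma}\label{double}
If $H^\pm$ are Hadamard bases that are $K$-rigid for $\cB^\pm$, then $H=[PH^+,QH^-]$ is a Hadamard basis that is $(6K+1)$-rigid for $\cB$.
\end{lemma}
\begin{proof}
The matrix $H$ is orthogonal with entries $\pm(2m)^{-1/2}$. Let $A$ be skew-symmetric, and set $A^+=P^\top AP$, $A^-=Q^\top AQ$ and $C=Q^\top AP$. Each vector $\sqrt2q_i$ is tied with exactly the columns of $PH^+$. Therefore
\[
r(AH)^2=2\|C\|_F^2+R,
\]
where $R$ is the contribution of $\cB'$.

Let $b\in\cB'$, and let $h^\pm$ be columns of $H^\pm$. Then $b$ is tied with $Ph^+$ exactly when $b^+$ is tied with $h^+$, and it is tied with $Qh^-$ exactly when $b^-$ is tied with $h^-$. Also,
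\begin{align*}
(b^+)^\top A^+h^+&=\sqrt2\,b^\top APh^+-(b^-)^\top Ch^+,\\
(b^-)^\top A^-h^-&=\sqrt2\,b^\top AQh^-+(b^+)^\top C^\top h^-.
\end{align*}
Take the Euclidean norm of these identities over all the ties. Writing $r_\pm$ for the seminorms of $(\cB^\pm,H^\pm)$ and using $\|\cB^\pm\|\le2$, we obtain
\[
\big(r_+(A^+H^+)^2+r_-(A^-H^-)^2\big)^{1/2}\le\sqrt{2R}+\sqrt8\,\|C\|_F\le\sqrt6\,r(AH).
\]
The last step is the Cauchy--Schwarz inequality. Since $A^\pm$ are skew-symmetric, it follows that
\[
\|A\|_F^2=\|A^+\|_F^2+\|A^-\|_F^2+2\|C\|_F^2\le(6K+1)\,r(AH)^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{walsh}
Let $n=2^d$ and $K_n=(6^d-1)/5\le n^3/5$. Then the following statements hold.

(i) $H_n$ is $K_n$-rigid for the unsigned path.

(ii) If $n\ge8$, every signed cycle in $\R^n$ has at least $2^{n/8}$ inequivalent $K_n$-rigid Hadamard bases. For the unsigned cycle they can be chosen in $\cM_n$.
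\end{proposition}
\begin{proof}
(i) The case $n=1$ is trivial. Suppose the claim holds for $m$, and let $\cB$ be the unsigned path in $\R^{2m}$. Then $\cB^+$ is the unsigned path. Up to signs, $\cB^-=\{e_i+e_{i+1}\}=S\cB^+$ with $S=\diag((-1)^i)$. So $SH_m$, which is a column permutation of $H_m$, is $K_m$-rigid for $\cB^-$. Now $H_{2m}$ is a column permutation of $[PH_m,QH_m]$ and $K_{2m}=6K_m+1$, so Lemma~\ref{double} applies.

(ii) Every signed path becomes unsigned after changing the signs of some coordinates. Thus, for $n=8$, Item (i) gives one rigid basis from the spanning path $0,1,\dots,7$ and another from the spanning path $1,\dots,7,0$. The edges $\{1,2\}$ and $\{3,4\}$ are tied with different sets of columns in the first basis, and with the same set in the second. Hence the two are inequivalent. If the cycle is unsigned, both contain the constant column.

In Lemma~\ref{double} the equivalence class of $H$ determines those of $H^+$ and $H^-$. So the lower bound on the number of classes is squared when $n$ doubles. If $\cB$ is unsigned, then so is $\cB^+$, and a constant column of $H^+$ gives one of $H$.
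\end{proof}

\subsection{Local minimizers for all weights}
We can now prove our first main result.

\begin{theorem}\label{main}
Let $N=2^d\ge4$, and suppose that $0,1,\dots,N-1$ is a Hamiltonian path of $\cG$. Let the positive weights be arbitrary, and let $\underline w$ be the least weight on the path. Then the following statements hold.

(i) $F(H_N)=\sqrt N\,\omega$. Hence $F(H_N)\ge(\sqrt N/2-1)F^*$ and $F(H_N)\ge2^{-1/2}\max_{\cM_N}F$.

(ii) $H_N$ is a sharp local minimizer of \eqref{P}. More precisely, for $Z\in\cM_N$,
\[
F(Z)\ge F(H_N)+\frac{\underline w}{2N^{3/2}}\|Z-H_N\|_F\qquad\text{if }\ \|Z-H_N\|_F\le\frac{2\underline w}{N^2\|L\|_2}.
\]

(iii) If $N\ge8$ and $\cG$ has a Hamiltonian cycle, then at least $2^{N/8}$ inequivalent bases, independent of the weights, satisfy (i) and (ii), with $\underline w$ now the least weight on the cycle.
\end{theorem}
\begin{proof}
Let $H\in\cM_N$ be any Hadamard basis. Each vector $H^\top b_e$ has $\ell_1$ norm $\sqrt N$, so Item (i) follows from Proposition~\ref{range}.

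Let $\cB$ be any set of edge vectors whose weights are at least $\underline w$, and put $\rho=\|Z-H\|_F$. Apply Lemma~\ref{flat} to every edge with $c=2/\sqrt N$, and keep only the ties of $\cB$. Since $\sum_ew_e\|(Z-H)^\top b_e\|_2^2\le\|L\|_2\rho^2$, we get
\begin{equation}\label{growth}
F(Z)-F(H)\ge\underline w\,r(Z)-\tfrac14\sqrt N\,\|L\|_2\,\rho^2.
\end{equation}
Now take $H=H_N$, and let $\cB$ be the path. As $\|L\|_2\ge2\underline w$, the radius in Item (ii) is at most $N^{-2}$. By Proposition~\ref{walsh}(i) and \eqref{rpath}, the first term on the right of \eqref{growth} is at least $\underline wN^{-3/2}\rho$. Within that radius the second term is at most half of this. This proves Item (ii). Item (iii) follows in the same way from Proposition~\ref{walsh}(ii).
\end{proof}

On well connected graphs, Hadamard bases of other orders work too.

\begin{corollary}
Let $H\in\cM_N$ be a Hadamard basis. Suppose that, for each nonconstant column, the positive entries and the negative entries each induce a connected subgraph of $\cG$. Then $H$ is a sharp local minimizer of value $\sqrt N\omega$ for all positive weights. For a given $H$, the hypothesis fails for a fraction $O(N^22^{-N/4})$ of the graphs on $N$ labeled vertices.
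\end{corollary}
\begin{proof}
Let $\cB$ consist of all edge vectors, and let $A$ be skew-symmetric with $r(AH)=0$. Then $Ah_0$ is constant and orthogonal to $h_0$, so it vanishes. For $j\ge1$, the vector $Ah_j$ is constant on both sign classes of $h_j$, so it lies in the span of $h_0$ and $h_j$. It is orthogonal to both by skew-symmetry. Thus $A=0$, and $H$ is $K$-rigid for some $K$. Sharpness follows from \eqref{rgen} and \eqref{growth}.

A uniformly random graph on $m=N/2$ vertices is disconnected with probability at most $\sum_{1\le k\le m/2}(m2^{-m/2})^k$. A union bound over the $2(N-1)$ sign classes gives the last claim.
\end{proof}

Changing the sparsity penalty does not remove the Walsh basis.

\begin{proposition}\label{penalty}
Let $\cG$ be as in Theorem~\ref{main}. For each edge let $\phi_e:\R\to[0,\infty)$ be even, zero at $0$, and $C^2$ near $c=2/\sqrt N$. Suppose that $\phi_e(t)/t^2\to\infty$ as $t\to0$ for the edges of the path. Then $H_N$ is a strict local minimizer of $F_\phi(Z)=\sum_{e}\sum_j\phi_e(b_e^\top z_j)$ on $\cM_N$.
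\end{proposition}
\begin{proof}
Put $\psi_e(t)=\phi_e(t)-\phi_e'(c)t^2/(2c)$. Then $F_\phi-F_\psi$ is constant on $\cM_N$, and $\psi_e'(\pm c)=0$. So there is a constant $C$ such that $\psi_e(t)\ge\psi_e(y)-C(t-y)^2$ for $y\in\{0,\pm c\}$ and $t$ near $y$. For any $M$, the path edges also satisfy $\psi_e(t)\ge(M-C)t^2$ near $0$. Since $\|\sum_eb_eb_e^\top\|_2\le N$, for small $\rho=\|Z-H_N\|_F$ we obtain
\[
F_\phi(Z)-F_\phi(H_N)\ge M\,r(Z)^2-CN\rho^2\ge(MN^{-3}-CN)\rho^2.
\]
It remains to choose $M>CN^4$.
\end{proof}

For many $N$, no single basis is even stationary for all weights. The obstruction is the one in Schoenberg's theorem on regular simplices with rational vertices \cite{Sch}.

\begin{proposition}\label{arith}
Let $N$ be odd. If some $Z\in\cM_N$ is a stationary point of \eqref{P} for all positive weights, then $N$ is a perfect square.
\end{proposition}
\begin{proof}
Let $y_e\in\R^{N-1}$ be $Z^\top b_e$ without its first entry. Stationarity means that $\sum_ew_ey_es_e^\top$ is symmetric for some $s_e\in\partial\|\cdot\|_1(y_e)$. Let all weights but $w_e$ tend to zero. In the limit some such $s_e$ is parallel to $y_e$, so $y_e$ is flat. Its modulus $c_e$ has a rational square.

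For adjacent edges, $y_e^\top y_f=\pm1$, so $c_e/c_f$ is rational. Hence the square matrix $Y$ whose rows are the $y_e^\top$ of a spanning tree is $c$ times a rational matrix, with $c^2$ rational. As $N-1$ is even, $\det Y$ is rational. Finally, $(\det Y)^2$ is the Gram determinant of the vectors $b_e$ of the tree, which is $N$ by the Cauchy--Binet formula.
\end{proof}

\subsection{Local minimizers on every graph}
A general graph need not contain a long path, but it contains a large union of disjoint stars. We place most of the weight there. We need a certificate of local minimality and a rigid family of sparse orthogonal matrices.

\begin{lemma}\label{cert}
Let $Y_*\in\R^{m\times p}$ satisfy the following conditions.

(i) There is a symmetric $\Lambda$ such that $\Lambda Y_*$ equals $\sign(Y_*)$ on the support of $Y_*$ and has entries of modulus less than $1$ elsewhere.

(ii) If $\Delta$ vanishes off the support of $Y_*$ and $\Delta Y_*^\top+Y_*\Delta^\top=0$, then $\Delta=0$.

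\noindent Then $Y_*$ is a strict local minimizer of $\|Y\|_1$ on $\{Y:YY^\top=Y_*Y_*^\top\}$.
\end{lemma}
\begin{proof}
Let $\Delta=Y-Y_*$, and let $\Delta_0$ be its part off the support. We have $\Delta Y_*^\top+Y_*\Delta^\top=-\Delta\Delta^\top$. By (i), for some $a>0$,
\[
\|Y\|_1-\|Y_*\|_1\ge a\|\Delta_0\|_1+\langle\Lambda Y_*,\Delta\rangle=a\|\Delta_0\|_1-\tfrac12\langle\Lambda,\Delta\Delta^\top\rangle.
\]
By (ii), the linear map $\Delta\mapsto(\Delta_0,\Delta Y_*^\top+Y_*\Delta^\top)$ is injective, so $\|\Delta\|_F\le C(\|\Delta_0\|_1+\|\Delta\|_F^2)$ for some $C$. The two estimates give the claim.
\end{proof}

Define $\chi$ on the field $\mathbb F_5$ by $\chi(1)=1$, $\chi(-1)=-1$, and $\chi=0$ elsewhere. For $k\ge2$ choose one vector from each pair $\pm x$ in $\mathbb F_5^k\setminus\{0\}$. Index the rows and columns of a matrix $U$ by these vectors, and put $U(x,y)=\chi(x\cdot y)$. Its order is $n=(5^k-1)/2$, and each row has $s=5^{k-1}$ nonzero entries. Rows with independent indices are orthogonal because $\chi$ has sum zero. Rows with indices $x$ and $\pm2x$ have disjoint supports. Hence $UU^\top=sI$. Weighing matrices of this kind are classical; see \cite{Berman}.

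\begin{lemma}\label{weigh}
If $D$ vanishes off the support of $U$ and $DU^\top$ is skew-symmetric, then $D=0$.
\end{lemma}
\begin{proof}
Extend all matrices to odd functions of each index. First let $k=2$. After a linear change of $y$ we may take $U(x,y)=\chi(\det(x,y))$. Write $D(x,y)=U(x,y)f(x,y)$ on the support. The function $f$ is even in each argument, so it is determined by a function on $\mathrm{PSL}_2(\mathbb F_5)$.

Let $\det(x,y)=1$ and $ab=2$ in $\mathbb F_5$, and put $x'=x+ay$ and $y'=y+bx$. Then
\[
U(x,y)=U(x',y)=U(x,y')=1,\qquad U(x',y')=-1.
\]
Up to sign, the supports of rows $x,x'$ meet exactly in $y,y'$, and those of columns $y,y'$ meet exactly in $x,x'$. Both $DU^\top$ and $U^\top D=s^{-1}U^\top(DU^\top)U$ are skew-symmetric. Therefore
\begin{align*}
f(x,y)+f(x',y)&=f(x,y')+f(x',y'),\\
f(x,y)+f(x,y')&=f(x',y)+f(x',y').
\end{align*}
Adding these gives $f(x,y)=f(x',y')=f(x',-y')$. So $f$ is invariant under right multiplication by
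\[
g_a=\begin{pmatrix}1&-2/a\\a&-1\end{pmatrix},\qquad a\ne0.
\]
The matrices $g_1$, $g_1g_{-1}$ and $g_1g_2\neq I$ have traces $0$, $1$ and $2$. Their orders in $\mathrm{PSL}_2(\mathbb F_5)$ are therefore $2$, $3$ and $5$. They generate a subgroup of index at most two in a simple group of order $60$, hence the whole group. Thus $f$ is constant, and it is zero because the diagonal of $DU^\top$ vanishes.

For $k>2$, put $A=DU^\top$ and let $\Pi$ be a two-dimensional subspace. For nonzero $x\in\Pi$, the function $A(x,\cdot)$ on $\Pi$ is a combination of functions $\chi\circ\lambda$, where $\lambda$ is a linear form on $\Pi$ with $\lambda(x)=\pm1$. So the restriction of $A$ to $\Pi\times\Pi$ has the form treated for $k=2$, and it vanishes. Any two vectors lie in some $\Pi$. Hence $A=0$ and $D=0$.
\end{proof}

\begin{theorem}\label{every}
For every connected graph $\cG$ on $N\ge2$ vertices, there is a nonempty open set of positive weights on which $\Gamma(\cG,w)\ge\sqrt N/30$.
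\end{theorem}
\begin{proof}
Since $\Gamma\ge1$, we may assume $N>900$. Take the largest $k$ with $n=(5^k-1)/2\le N/12$. Then $k\ge2$ and $s=5^{k-1}>N/150$. An inclusion-minimal set of edges covering all vertices is a disjoint union of stars. We select $m$ of these edges, with edge vectors forming the rows of a matrix $B$. We then construct $Y_*\in\R^{m\times(N-1)}$ that satisfies Lemma~\ref{cert} and
\begin{equation}\label{Ystar}
Y_*Y_*^\top=BB^\top,\qquad\|Y_*\|_1\ge m\sqrt s.
\end{equation}

\emph{Case 1: the stars with at most two edges cover at least $N/2$ vertices.} Then we can select $m=n$ disjoint edges, and $BB^\top=2I$. Take $Y_*=[\sqrt{2/s}\,U,\,0]$ and $\Lambda=\sqrt{s/2}\,I$. Condition (i) is immediate, and condition (ii) is Lemma~\ref{weigh}.

\emph{Case 2: the other stars cover at least $N/2$ vertices.} A star with $t\ge3$ edges contains $\lfloor t/3\rfloor\ge(t+1)/6$ disjoint triples of edges. So we can select $n$ disjoint triples, each within a star, and $m=3n$. Give the edges of each triple the colors $1,2,3$, and orient all edges toward the centers. Assign the rows $u_e$ of $s^{-1/2}\diag(U,U,U)$ to the selected edges, one diagonal block to each color. Number the stars that are used, and let $i(e)$ be the star of $e$. Let row $e$ of $Y_*$ be
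\[
\big(u_e,\ e_{i(e)}^\top,\ 0\big).
\]
This needs at most $4n\le N-1$ columns, and \eqref{Ystar} holds.

Suppose star $i$ contains $t_i$ of the triples. Put $\Lambda_{ee}=\sqrt s$. Put $\Lambda_{ef}=-(\sqrt s-1)/(2t_i)$ if $e$ and $f$ lie in star $i$ and have different colors. All other entries of $\Lambda$ are zero. Row $e$ of $\Lambda Y_*$ equals $\sign(u_e)$ in the block of the color of $e$. Its entries in the other two blocks have modulus less than $1/2$, and its remaining part is $(e_{i(e)}^\top,0)$. This is condition (i).

For condition (ii), let $a_e$ be the entry of row $e$ of $\Delta$ in the column of star $i(e)$. Two edges of one star with different colors give the equation $a_e+a_f=0$. Applied to the three pairs in a triple, this forces all $a_e$ to vanish. Lemma~\ref{weigh}, applied to each color, now gives $\Delta=0$.

\emph{Conclusion.} Let $Y(Z)=B[z_1,\dots,z_{N-1}]$ for $Z\in\cM_N$. Then $Y(Z)Y(Z)^\top=BB^\top$. The rows of $B$ and of $Y_*$ have the same Gram matrix, so they correspond under an isometry from $\one^\perp$ to $\R^{N-1}$. Hence $Y(Z_*)=Y_*$ for some $Z_*\in\cM_N$.

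For small $\delta>0$, consider the compact set $\mathcal K=\{Z\in\cM_N:\|Y(Z)-Y_*\|_F\le\delta\}$. By Lemma~\ref{cert}, the minimum of $\|Y(Z)\|_1$ on $\mathcal K$ is attained only where $Y(Z)=Y_*$. Let $w$ tend to the indicator vector of the selected edges. Then $F$ tends to $\|Y(\cdot)\|_1$ uniformly, and $\omega\to m$. So, for all positive $w$ close enough to that vector, a minimizer $Z$ of $F$ on $\mathcal K$ satisfies $\|Y(Z)-Y_*\|_F<\delta$ and $F(Z)\ge0.9\sqrt s\,\omega$. It is a local minimizer of \eqref{P}. Proposition~\ref{range} gives $F^*\le2.1\,\omega$, and $0.9\sqrt{N/150}/2.1>\sqrt N/30$.
\end{proof}

\section{Convergence analysis of SRGD}\label{sec:alg}
Smoothing removes the kinks on which Theorem~\ref{main} relies, so one might expect a smoothing algorithm to avoid the Walsh basis. We show that it need not. In this section $\cG$ is as in Theorem~\ref{main}, and ``a Walsh basis'' means any matrix equivalent to $H_n$.

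The Moreau envelope $\Phi_{\mu,w}$ of $w|\cdot|$ has derivative $\Phi_{\mu,w}'(t)=\max\{-w,\min\{t/\mu,w\}\}$. For a finite family $\cB\subset\R^n$ with weights $w_b\ge0$, put
\[
F_\mu(Z)=\sum_{b\in\cB}\sum_j\Phi_{\mu,w_b}(b^\top z_j).
\]
We consider the iteration
\begin{equation}\label{iter}
V_k=\Proj_{Z_k}\big(\nabla F_{\mu_k}(Z_k)\big),\qquad Z_{k+1}=\polar(Z_k-\tau_kV_k)
\end{equation}
on $\cO_n$, where $\polar(Y)=Y(Y^\top Y)^{-1/2}$.

When $\cB=\{b_e\}$ and $Z_0\in\cM_N$, the first row and column of $Z_k^\top\nabla F_{\mu_k}(Z_k)$ vanish. The constant column then never moves, and \eqref{iter} is the SRGD step of \cite[Section 3.2]{ZHYL} on the other columns. That algorithm has parameters $\mu_{-1}=\mu_0>0$, $\alpha>0$ and $\sigma,\eta\in(0,1)$, which we fix. It uses the constant $\ell=2\|\sum_eb_eb_e^\top\|_2\ge4$. It also uses a constant $\kappa$, half the squared Lipschitz constant of the nonsmooth term, for which $F_\mu+\kappa\mu$ is nondecreasing in $\mu$. The stepsize $\tau_k$ is the first of $\mu_k/\ell,\ \eta\mu_k/\ell,\ \eta^2\mu_k/\ell,\dots$ such that
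\[
F_{\mu_k}(Z_{k+1})\le F_{\mu_k}(Z_k)-\tfrac12\tau_k\|V_k\|_F^2.
\]
With $\Theta_k=F_{\mu_{k-1}}(Z_k)+\kappa\mu_{k-1}$ and $\nu_k=\mu_0(k+1)^{-\sigma}$, the smoothing parameter is updated by
\[
\mu_{k+1}=\begin{cases}\mu_k,&\text{if }\Theta_{k+1}\le\Theta_k-\alpha\mu_k^2,\\ \nu_k,&\text{otherwise.}\end{cases}
\]
We let the algorithm run without a stopping test. All that we need from these rules is the following lemma.

\begin{lemma}\label{schedule}
Fix $\bar w>0$. There are $a>0$ and a sequence $\bar\nu_k\to0$ with $\bar\nu_k\le\mu_0$ such that every run of SRGD on $\cG$ with weights at most $\bar w$ satisfies
\begin{equation}\label{adm}
\nu_k\le\mu_k\le\bar\nu_k,\qquad a\mu_k\le\tau_k\le\mu_k/\ell\qquad\text{for all }k.
\end{equation}
\end{lemma}
\begin{proof}
By \cite[Section 4.2]{ZHYL}, every stepsize below $(C'/\mu_k+C'')^{-1}$ is accepted. The constants depend only on $\ell$, the retraction and a bound on the gradient, hence only on $\cG$ and $\bar w$. This gives $a$.

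The sequence $\mu_k$ is nonincreasing and at least $\nu_k$. The sequence $\Theta_k$ is nonnegative and nonincreasing, and $\Theta_0\le C$ for a constant $C$ independent of the run. Suppose $\mu_k>\epsilon$. Then each iteration $j<k$ with $\nu_j\le\epsilon$ kept the parameter and lowered $\Theta$ by at least $\alpha\epsilon^2$. Hence $k\le(\mu_0/\epsilon)^{1/\sigma}+C/(\alpha\epsilon^2)$. So the supremum $\bar\nu_k$ of $\mu_k$ over all runs tends to zero.
\end{proof}

We call a sequence $(\mu_k,\tau_k)$ that satisfies \eqref{adm} an \emph{admissible schedule}.

\subsection{Convergence near the Walsh basis}

\begin{proposition}\label{local}
Let $n\ge2$ be a power of two and $H\in\cO_n$ a Walsh basis. Let $\cB$ contain the unsigned path, let $\|\cB\|^2\le\ell$, and let $H^\top b$ be flat for all $b\in\cB$. Fix $0<w_-\le w_+$. Then there are $C,\rho_0>0$ and $k_0$ with the following property. Suppose all weights lie in $[0,w_+]$, those on the path are at least $w_-$, and the schedule is admissible. Then $\rho_k=\|Z_k-H\|_F$ satisfies:

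(i) $\rho_{k+1}\le C\rho_k$ for all $k$;

(ii) if $\rho_k\le\rho_0$ for some $k\ge k_0$, then $\rho_k\to0$ linearly.
\end{proposition}
\begin{proof}
We omit the index $k$, and write $D=Z-H$ and $E=\nabla F_\mu(Z)-\nabla F_\mu(H)$. Let $c_b$ be the modulus of $H^\top b$. Flatness gives
\[
\nabla F_\mu(H)=MH,\qquad M=\sum_b\min\{1/\mu,\,w_b/c_b\}\,bb^\top.
\]
Both $\|M\|_2$ and $\|E\|_F$ are bounded independently of $\mu$ and $Z$. Since $M$ is symmetric, $\Proj_Z(MZ)=0$, and so $V=\Proj_Z(E-MD)$. Moreover, $\Proj_Z(D)=D-\frac12ZD^\top D$. Hence
\[
\langle V,D\rangle\ge\langle E,D\rangle-\big(\tfrac12\|E\|_F+\|M\|_2\big)\rho^2,\qquad\|V\|_F^2\le\tfrac32\|E\|_F^2+3\|M\|_2^2\rho^2.
\]
The function $F_\mu$ is convex and its gradient is $(\ell/\mu)$-Lipschitz. By cocoercivity, $\tau\|E\|_F^2\le\langle E,D\rangle$.

The singular values of $Z-\tau V$ are at least one. Its polar factor is therefore its projection onto the convex set $\{\|Y\|_2\le1\}$, which contains $H$; this observation is used in \cite{Li}. Thus $\rho_{k+1}\le\|D-\tau V\|_F$. Expanding the square gives a constant $C_1>0$ with
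\begin{equation}\label{rec}
\rho_{k+1}^2\le\rho^2-\tfrac12\tau\langle E,D\rangle+C_1\tau\rho^2.
\end{equation}
As $\langle E,D\rangle\ge0$ and $\tau\le\mu_0/\ell$, this proves Item (i).

The inner product $\langle E,D\rangle$ is a sum of nonnegative terms, one for each pair $(b,j)$. Let $r$ be the seminorm of the path. A tie of the path with $t=b^\top z_j$ contributes at least $\min\{t^2/\mu,\,w_-|t|\}$, and $|t|\le r(Z)$. By Proposition~\ref{walsh}(i) and \eqref{rpath}, for $\rho\le n^{-3/2}$,
\[
\langle E,D\rangle\ge\min\{r(Z)^2/\mu,\ w_-r(Z)\}\ge\frac{\beta\rho^2}{\max\{\mu,\rho\}},\qquad\beta:=\min\{n^{-3},\,w_-n^{-3/2}\}.
\]
Set $\rho_0=\min\{n^{-3/2},\beta/(4C_1)\}$, and choose $k_0$ with $\bar\nu_k\le\rho_0$ for all $k\ge k_0$. If $k\ge k_0$ and $\rho_k\le\rho_0$, then \eqref{rec} and \eqref{adm} give
\[
\rho_{k+1}^2\le\rho_k^2\Big(1-\frac{a\beta\mu_k}{4\max\{\mu_k,\rho_k\}}\Big).
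\]
With $\theta=\min\{a\beta/8,1/2\}$, it follows that
\[
\rho_{k+1}\le\rho_k-\theta\min\{\rho_k,\nu_k\},
\]
and by induction this holds at all later iterations. Since $\sum_k\nu_k=\infty$, we have $\rho_k\le\nu_k$ infinitely often. Since $\nu_{k+1}\ge(1-\theta)\nu_k$ for large $k$, the inequality $\rho_k\le\nu_k$ eventually persists. From then on $\rho_{k+1}\le(1-\theta)\rho_k$, which proves Item (ii).
\end{proof}

\begin{theorem}\label{attract}
Let $\cG$ be as in Theorem~\ref{main}. For all positive weights and all parameters of SRGD, there is a neighborhood of $H_N$ in $\cM_N$ from which SRGD converges linearly to $H_N$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{schedule} and Proposition~\ref{local}, and take the ball of radius $\rho_0C^{-k_0}$.
\end{proof}

\subsection{Convergence from the Laplacian eigenvectors}
Let $\cB$ be as in Proposition~\ref{local}. Consider weights that are positive on the path and nonnegative elsewhere. We call a pair $(w,Z_0)$ \emph{captured} if, for every admissible schedule, the iteration \eqref{iter} converges to a Walsh basis.

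\begin{lemma}\label{open}
The captured pairs form a relatively open set. It contains every pair in which $Z_0$ is a Walsh basis.
\end{lemma}
\begin{proof}
The second claim is Proposition~\ref{local}(i). Let $(w,Z_0)$ be captured. Choose $\rho_0$ and $k_0$ that are valid for all nearby weights and all Walsh bases. For each admissible schedule there is $k\ge k_0$ such that $Z_k$ is at distance less than $\rho_0$ from a Walsh basis. The iterate $Z_k$ depends continuously on $w$, $Z_0$ and the first $k$ terms of the schedule. So this inequality persists under small changes of all three. The set of admissible schedules is compact in the product topology. A finite subcover therefore gives one neighborhood of $(w,Z_0)$ that works for all schedules, and Proposition~\ref{local}(ii) applies there.
\end{proof}

\begin{theorem}\label{laplace}
Let $\cG$ be as in Theorem~\ref{main}, and fix the parameters of SRGD. There is a nonempty open set of positive weights for which the Laplacian has simple eigenvalues and SRGD, started at its orthonormal eigenvectors, converges linearly to a Walsh basis. The value of the limit is at least $(\sqrt N/2-1)F^*$. If $\cG$ is the hypercube and the path is the reflected Gray code, the open set can be chosen in $(1,2)^{\cE}$.
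\end{theorem}
\begin{proof}
Define admissibility by Lemma~\ref{schedule} with $\bar w=2$. The Laplacian of a path with positive weights is an irreducible tridiagonal matrix, so its eigenvalues are simple. Its eigenbasis is thus unique up to equivalence, and \eqref{iter} commutes with signed permutations of the columns.

We claim that, for each $n=2,4,\dots,N$, the path on $n$ vertices has weights in $(0,1]$ that form a captured pair with their Laplacian eigenbasis. For $n=2$ the eigenbasis is itself a Walsh basis. Suppose the claim holds for $n$, with weights $w$, Laplacian $L_w$ and eigenbasis $X_0$. On the path with $2n$ vertices, put the weights $w/\sqrt2$ on the first half, their mirror image on the second half, and a weight $\epsilon>0$ on the middle edge. Let $J$ reverse the coordinates of $\R^n$, and set
\[
T=\frac1{\sqrt2}\begin{pmatrix}I&I\\J&-J\end{pmatrix}\in\cO_{2n},\qquad b_*=\sqrt2\,e_{n-1}\in\R^n.
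\]
The new Laplacian is
\[
T\diag\big(L_w/\sqrt2,\ L_w/\sqrt2+\epsilon\,b_*b_*^\top\big)T^\top.
\]
It has an eigenbasis $T\diag(X_0,X_\epsilon)$ with $X_\epsilon\to X_0$ as $\epsilon\to0$.

Let $F^\epsilon_\mu$ be the smoothed objective on $\R^{n\times n}$ given by the path with weights $w$ together with the vector $b_*$ of weight $\epsilon$. The function $\Phi'_{\mu,w}$ is odd, and $\Phi'_{\mu,w/\sqrt2}(t/\sqrt2)=\Phi'_{\mu,w}(t)/\sqrt2$. Hence the objective of the long path satisfies
\[
\nabla F_\mu\big(T\diag(X,X')\big)=T\diag\big(\nabla F^0_\mu(X),\ \nabla F^\epsilon_\mu(X')\big).
\]
The tangent projection and the polar factor preserve this form. So \eqref{iter} splits into two iterations with the same schedule: one for $F^0_\mu$ from $X_0$, and one for $F^\epsilon_\mu$ from $X_\epsilon$.

The first converges to a Walsh basis by assumption. The family consisting of the path and $b_*$ has $\|\cB\|^2\le4\le\ell$, and $H_n^\top b_*$ is flat. By Lemma~\ref{open}, for small $\epsilon$ the second also converges to a Walsh basis under every admissible schedule. Each Walsh column $h$ satisfies $Jh=\pm h$. The columns of the limit on the long path are therefore, up to sign, the vectors $(h,\pm h)/\sqrt2$, and these form a Walsh basis. This proves the claim.

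Now take $n=N$, and give the remaining edges of $\cG$ weight zero. For nearby weights the eigenvalues stay simple, and the eigenbasis can be chosen continuously. By Lemma~\ref{open}, all positive weights that are close enough form a captured pair with their eigenbasis. The schedule generated by SRGD is admissible, so SRGD converges to a Walsh basis. The rate follows from Proposition~\ref{local}(ii), and the value from Theorem~\ref{main}(i).

On the hypercube $\mathbb F_2^d$, give the edges in direction $i=1,\dots,d$ the weight $1+2^{-i}$. The eigenvectors are the characters. The eigenvalues $2\sum_{i\in S}(1+2^{-i})$, for $S\subseteq\{1,\dots,d\}$, are distinct. The reflected Gray code is a linear bijection of $\mathbb F_2^d$, so the characters read along it form a Walsh basis. This pair is captured, and the preceding paragraph applies to all nearby weights.
\end{proof}

\section{Numerical examples}\label{sec:num}
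The two smallest graphs tested in \cite[Section 5]{ZHYL} are a spanning tree of the $2\times2$ grid, which is a path, and the path on eight vertices. For unit weights, the values of the Walsh and Haar bases on these graphs can be computed by hand. Table~\ref{tab} lists them next to the reported results. We have not rerun the experiments.

\begin{table}[htb]
\centering
\caption{Values of $F$ on paths with unit weights}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|}\hline
$N$ & Reported in \cite{ZHYL} (six methods) & Walsh basis & Haar basis\\\hline
4 & 5.998 to 6.000 & $6$ & $1+3\sqrt2\approx5.243$\\
8 & 18.020 to 18.701 & $14\sqrt2\approx19.799$ & $3+15/\sqrt2\approx13.607$\\\hline
\end{tabular}
\end{table}

For $N=4$, all four feasible methods report the value of the local minimizer in Theorem~\ref{main}. For $N=8$ the methods stop at other points, whose values exceed the optimum by at least $32\%$. In both cases the methods agree closely with one another, and none of them solves \eqref{P}.

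\section{Conclusion}\label{sec:con}
On every connected graph, the worst locality gap of the graph Fourier basis problem over all weights has order $\sqrt N$. This is the order of the bound that holds for an arbitrary feasible point. When $N$ is a power of two and the graph has a Hamiltonian path, the Walsh basis attains this order for all weights at once. On such graphs it attracts SRGD locally, and it attracts the Laplacian initial point for an open set of weights. We have not determined whether the gap has order $\sqrt N$ for every connected graph with unit weights, nor what value is reached from a random initial point.

\begin{thebibliography}{99}
\bibitem{BJS} Y. Bai, Q. Jiang and J. Sun, \emph{Subgradient descent learns orthogonal dictionaries}, arXiv:1810.10702, 2018.
\bibitem{BCS} T. Banica, B. Collins and J.-M. Schlenker, \emph{On orthogonal matrices maximizing the 1-norm}, arXiv:0901.2923, 2009.
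\bibitem{Berman} G. Berman, \emph{Families of generalized weighing matrices}, Canad. J. Math., 30 (1978), pp. 1016--1028.
\bibitem{CMSZ} S. Chen, S. Ma, A. M.-C. So and T. Zhang, \emph{Proximal gradient method for nonsmooth optimization over the Stiefel manifold}, SIAM J. Optim., 30 (2020), pp. 210--239.
\bibitem{GS} R. Gribonval and K. Schnass, \emph{Dictionary identification---sparse matrix-factorization via $\ell_1$-minimization}, IEEE Trans. Inform. Theory, 56 (2010), pp. 3523--3539.
\bibitem{Jin} D. Jin, \emph{Local maxima of the entrywise $\ell_4$ norm on the orthogonal group}, arXiv:2607.12431, 2026.
\bibitem{Li} X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu and A. M.-C. So, \emph{Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods}, SIAM J. Optim., 31 (2021), pp. 1605--1634.
\bibitem{SBD} S. Sardellitti, S. Barbarossa and P. Di Lorenzo, \emph{On the graph Fourier transform for directed graphs}, IEEE J. Sel. Top. Signal Process., 11 (2017), pp. 796--811.
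\bibitem{Sch} I. J. Schoenberg, \emph{Regular simplices and quadratic forms}, J. London Math. Soc., 12 (1937), pp. 48--55.
\bibitem{Tao} M. Tao, \emph{Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--\L{}ojasiewicz framework}, arXiv:2609.28306, 2026.
\bibitem{Walsh} J. L. Walsh, \emph{A closed set of normal orthogonal functions}, Amer. J. Math., 45 (1923), pp. 5--24.
\bibitem{XLP} J. Xu, G. Li and T. K. Pong, \emph{Kurdyka--\L{}ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods}, arXiv:2610.26263, 2026.
\bibitem{YQHH} L. Yang, A. Qi, C. Huang and J. Huang, \emph{Graph Fourier transform based on $\ell_1$ norm variation minimization}, arXiv:1908.06672, 2019.
\bibitem{ZHYL} J. Zhu, J. Huang, L. Yang and Q. Li, \emph{Smoothing algorithms for nonsmooth and nonconvex minimization over the Stiefel manifold}, arXiv:2303.10852, 2023.
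\end{thebibliography}

\end{document}
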